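\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{example}[thm]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Unif}{\mathrm{Unif}}
\allowdisplaybreaks

\begin{document}
\title{Near-Optimal Deterministic Vector Quantization with Error Uniform over a Prescribed Set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A shift-periodic quantizer is a deterministic vector quantizer whose error is periodic over a lattice. Ling and Li showed that, for an input uniform over a basic cell, this error can be made uniform over a prescribed set $A\subseteq\R^n$. They use infinitely many cells per period, and for the $n$-ball they bound the excess of the entropy over the volume bound by $1.617n+4$ bits. In this paper, we determine the optimal excess to within $2.38$ bits, for every bounded measurable $A$ of positive volume and every lattice for which the problem is feasible. For $n\ge2$, some lattice whose basic cell has the volume of $A$ gives an excess below $3$ bits. When the lattice is unrestricted, the infimum of the excess equals that of randomized quantizers with unlimited common randomness. It is below $\log e$, and in no dimension does a smaller constant work for all sets. If the boundary of $A$ has upper box dimension less than $n$, these infima are approached with finitely many cells per period and an exactly uniform error. For a convex body with covering density $\theta$, the infimal number of cells per volume of $A$ lies between $\theta$ and $\theta+\ln\theta+1$.
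\end{abstract}

\section{Introduction}

The error of a dithered lattice quantizer is uniform over a basic cell of the lattice \cite{ziv,zamir}. Applications to learned compression and differential privacy \cite{agustsson,hegazy2} call for other error distributions. Every density is a mixture of uniform densities, so the basic problem is to make the error uniform over a given set $A\subseteq\R^n$, such as a ball, which need not tile space.

Ling and Li \cite{LL} introduced \emph{shift-periodic quantizers} for this purpose. These are deterministic maps $Q$ whose error $x-Q(x)$ is periodic over a lattice $\Lambda$. Their error distribution is defined for an input uniform over a basic cell, and one subtractive dither produces the same distribution for every input. If this distribution is $\Unif(A)$, the normalized entropy satisfies $\bar H(Q)\ge-\log\mu(A)$. We call $\Delta(Q):=\bar H(Q)+\log\mu(A)$ the \emph{excess}. For bounded $A$ with a measure-zero boundary, and a basic cell $S$ with $\mu(S)=\mu(A)$, the main theorem of \cite{LL} (Theorem 11 there) gives
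\begin{equation}\label{eq:old}
\Delta(Q)\le\log\frac{\mu(S-A)}{\mu(A)}+4 ,
\end{equation}
together with a variant for sets close to $S$. By the Brunn--Minkowski inequality, the right-hand side of \eqref{eq:old} is always at least $n+4$. The construction uses infinitely many cells per period. With $k$ cells, \cite[Theorem 12]{LL} guarantees only a total variation distance $O(1/k)$ from $\Unif(A)$.

A much smaller excess was later obtained with randomization. If $A$ has a lattice packing of density $p$, the rejection-sampled universal quantizer (RSUQ) \cite[Theorem 6]{RSUQ} has excess at most
\begin{equation}\label{eq:rsuq}
\rho(p):=-\frac{1-p}{p}\log(1-p)<\log e .
\end{equation}
To our knowledge, this is the best previous general bound. It requires an infinite sequence of shared dithers, and the number of rejections is unbounded, so it does not give a fixed-length code.

In this paper, we obtain three improvements for deterministic quantizers. Throughout, $A$ is bounded and measurable, with $\mu(A)>0$.

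First, we solve the problem of \cite{LL} up to an absolute constant, for every lattice (Theorem~\ref{thm:main}). A quantizer exists exactly when the volume of a basic cell is $N\mu(A)$ for a positive integer $N$. The optimal excess then lies between $\Omega$ and
\[
\Omega+\min\{\pi^2/6,\;1+N^{-1/2}\}\log e ,
\]
where $\Omega$ is an explicit entropy that measures how the lattice translates of $A$ overlap. The case $N=1$ is that of \cite{LL}. There the bound always improves on \eqref{eq:old}, and for $n\ge2$ a suitable lattice gives an excess below $3$ bits (Corollary~\ref{cor:three}).

Second, when the lattice may be chosen freely, shift-periodic quantizers have the same optimal excess as arbitrary randomized quantizers (Theorem~\ref{thm:derand}). In particular, for $p<1$ there is a deterministic quantizer with excess strictly below \eqref{eq:rsuq}. The resulting uniform bound $\log e$ is the best possible in every dimension (Proposition~\ref{prop:sharp}).

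Third, suppose that the boundary of $A$ has upper box dimension less than $n$. Then finitely many cells per period suffice for an exactly uniform error, at an arbitrarily small cost in entropy (Theorem~\ref{thm:finite}). If the lattice may be chosen freely, the number of cells per volume $\mu(A)$ needs to exceed the covering density of the interior of $A$ by only a logarithmic term (Theorem~\ref{thm:density}). For the $n$-ball, this identifies the optimal fixed-length rate of shift-periodic quantizers, in terms of the covering density, to within $o(1)$ bits per vector as $n\to\infty$.

\subsection*{Other Related Works}

Our lower bound is a version, on the torus $\R^n/\Lambda$, of the layered entropy converse in \cite{hegazy} and \cite[Theorem 15]{RSUQ}. Our first construction keeps the idea of \cite[Lemma 10]{LL} of repeatedly cutting off the overlap of two translated sets. We carry it out on the torus, one layer at a time, and analyze it with potential functions. General channel simulation schemes \cite{harsha,sfrl,li26} can also shape the error, but they use common randomness.

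Laczkovich \cite{lacz} proved that bounded sets of equal positive volume with small boundaries can be cut into finitely many pieces and translated onto each other. Measurable and Borel pieces were obtained in \cite{GMP} and \cite{MU}. Our results on finitely many cells rely on the version of M\'ath\'e, Noel and Pikhurko \cite{MNP}, whose pieces also have small boundaries. We apply it to a vanishing fraction of the input, so the number of its pieces does not enter our bounds. The proof of Theorem~\ref{thm:density} also uses rejection sampling as in \cite{RSUQ}, and follows a random stage by a completion stage as in the covering argument of Rogers \cite{rogers}.

\subsection*{Notations}

We write $\log$ for the binary logarithm and $\ln$ for the natural one. Let $\ell(a):=-a\log a$, with $\ell(0)=0$, and $H_b(a):=\ell(a)+\ell(1-a)$. The function $\ell$ is concave and subadditive, and $\ell(ab)=a\ell(b)+b\ell(a)$. Lebesgue measure is $\mu$, the closed unit ball is $B_n$, and $a_+:=\max\{a,0\}$. Sums and differences of sets are in the sense of Minkowski. For a full-rank lattice $\Lambda$, we write $V$ for the volume of a basic cell, $\Gamma:=\R^n/\Lambda$ for the torus, $\nu$ for its uniform probability measure, and $[x]\in\Gamma$ for the class of $x\in\R^n$.

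\section{Shift-Periodic Quantizers and Dissections}

We begin with the definitions of \cite{LL}, in a form suited to our proofs.

\begin{defn}
A \emph{quantizer} is a measurable map $Q:\R^n\to\R^n$ with countable range. Its \emph{cells} are the nonempty sets $Q^{-1}(q)$. It is \emph{shift-periodic} over $\Lambda$ if $x-Q(x)$ is bounded and $\Lambda$-periodic. In that case, let $q_1,q_2,\ldots$ represent the classes of $Q(\R^n)$ modulo $\Lambda$, and let $v_i:=\mu(Q^{-1}(q_i))$, so that $\sum_iv_i=V$. Let $X$ be uniform over a basic cell. The \emph{error distribution} of $Q$ is the law of $X-Q(X)$, and its \emph{normalized entropy} is
\[
\bar H(Q):=\frac1V\sum_i\ell(v_i)=H([Q(X)])-\log V .
\]
The number of classes is the \emph{number of cells per period}. This number divided by $V$ is the \emph{cell density} $\bar D(Q)$.
\end{defn}

For an input uniform over a large ball $\tau B_n$, entropy coding takes about $\log\mu(\tau B_n)+\bar H(Q)$ bits, while a fixed-length code takes about $\log\mu(\tau B_n)+\log\bar D(Q)$ bits.

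The error has density $V^{-1}\sum_i\one_{Q^{-1}(q_i)-q_i}$. Hence it can be uniform over $A$ only if
\[
N:=V/\mu(A)
\]
is an integer. We call such a lattice \emph{admissible}. Let $\Delta^*(A,\Lambda)$ be the infimum of $\Delta(Q)$ over the quantizers that are shift-periodic over $\Lambda$ and have error distribution $\Unif(A)$. Let $\Delta^*(A)$ be the infimum of $\Delta^*(A,\Lambda)$ over admissible $\Lambda$. Both $\Delta(Q)$ and $\mu(A)\bar D(Q)$ are unchanged by an invertible linear change of coordinates.

\subsection{Dissections on the Torus}

Let $\Lambda$ be admissible. The image of $\Unif(A)$ in $\Gamma$ has density
\[
m([x]):=N\,|A\cap(x+\Lambda)|
\]
with respect to $\nu$. This function is bounded and integer-valued.

\begin{defn}
Let $g:\Gamma\to\Z_{\ge0}$ be bounded and measurable, and let $S\subseteq\Gamma$ be measurable. A \emph{dissection of $g$ into $S$} is a finite or countable family of \emph{pieces} $(E_i,z_i)$, with $E_i\subseteq\Gamma$ measurable and $z_i\in\Gamma$, such that almost everywhere
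\[
\sum_i\one_{E_i}=\one_S,\qquad\sum_i\one_{E_i-z_i}=g .
\]
Its \emph{cost} is $\sum_i\ell(\nu(E_i))$. We use the same definition when $\Gamma$ is a finite abelian group.
\end{defn}

Designing a quantizer is equivalent to dissecting $m$. See Appendix~\ref{app:basic} for the proof.

\begin{prop}\label{prop:equiv}
Let $\Lambda$ be admissible.
\begin{enumerate}
\item A shift-periodic quantizer $Q$ over $\Lambda$ with error distribution $\Unif(A)$ gives a dissection of $m$ into $\Gamma$ of cost $\Delta(Q)+\log N$.
\item A dissection of $m$ into $\Gamma$ with cost $H$ and $k\le\infty$ pieces gives such a quantizer with $\Delta(Q)\le H-\log N$ and at most $k$ cells per period.
\end{enumerate}
\end{prop}

\subsection{Overlap Entropy}

\begin{defn}
Let $w_j:=N\nu(m\ge jN)$ for $j\ge1$, so that $\sum_jw_j=1$. The \emph{overlap entropy} is $\Omega(A,\Lambda):=\sum_j\ell(w_j)$.
\end{defn}

To interpret this, rank the points of $A$ lexicographically within each coset of $\Lambda$. Then $\Omega(A,\Lambda)$ is the entropy of the rank of a uniform point of $A$. It vanishes exactly when the translates of $A$ by $\Lambda$ are disjoint up to null sets. If we write $L(g):=\sum_{j\ge1}\ell(\nu(g\ge j))$, then
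\begin{equation}\label{eq:L}
L(m)=\sum_jN\ell(w_j/N)=\Omega(A,\Lambda)+\log N .
\end{equation}
Thus $\log\mu(A)-\Omega(A,\Lambda)$ is the layered entropy \cite{hegazy} of $\Unif(A)$ reduced modulo $\Lambda$. The following converse is also proved in Appendix~\ref{app:basic}.

\begin{prop}\label{prop:lower}
Every dissection of $m$ into $\Gamma$ has cost at least $L(m)$.
\end{prop}

\section{Main Results}

\subsection{Prescribed Lattice}

Our constructions rest on a lemma that dissects any function into any set of the right measure, at a cost that does not depend on the shape of that set. Define
\[
\psi(s):=\int_0^s\frac{H_b(t)}{t}\,dt=H_b(s)+(\log e)\sum_{k\ge1}\frac{s^k}{k^2},\qquad0\le s\le1 .
\]
The two expressions agree because they vanish at $0$ and have the same derivative. Since $H_b(t)/t$ is nonnegative and decreasing, $\psi$ is increasing and concave. Also $\psi(1)=(\pi^2/6)\log e$. The lemma is proved in Appendix~\ref{app:dissect}.

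\begin{lem}\label{lem:dissect}
Let $\Gamma$ be a torus or a finite abelian group. Let $g:\Gamma\to\Z_{\ge0}$ be bounded and measurable, and let $S\subseteq\Gamma$ satisfy $\nu(S)=\int g\,d\nu=s$.
\begin{enumerate}
\item There is a dissection of $g$ into $S$ of cost at most $L(g)+\psi(s)$. If $g\le K$ for a positive integer $K$, this is at most
\begin{equation}\label{eq:small}
s\log K+\ell(s)+\psi(s).
\end{equation}
\item If all values of $g$ are multiples of a positive integer $N$, there is a dissection of $g$ into $S$ of cost at most $L(g)+\ell(s)+s(1+N^{-1/2})\log e$.
\end{enumerate}
\end{lem}

This determines the optimal excess up to an absolute constant.

\begin{thm}\label{thm:main}
Let $A\subseteq\R^n$ be bounded and measurable with $\mu(A)>0$, and let $\Lambda$ be a lattice with $V=N\mu(A)$ for a positive integer $N$. Put
\[
c_N:=\min\Big\{\frac{\pi^2}{6},\,1+\frac1{\sqrt N}\Big\}\log e<2.38\ \mathrm{bits}.
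\]
There is a shift-periodic quantizer $Q$ over $\Lambda$ with error distribution $\Unif(A)$ and
\[
\bar H(Q)\le-\log\mu(A)+\Omega(A,\Lambda)+c_N .
\]
Conversely, every shift-periodic quantizer over $\Lambda$ with this error distribution has $\bar H(Q)\ge-\log\mu(A)+\Omega(A,\Lambda)$.
\end{thm}

\begin{IEEEproof}
The values of $m$ are multiples of $N$. Apply both parts of Lemma~\ref{lem:dissect} with $g=m$, $S=\Gamma$ and $s=1$, and keep the better dissection. Its cost is at most $L(m)+c_N$, so Proposition~\ref{prop:equiv}(2) and \eqref{eq:L} give the upper bound. The lower bound follows from Proposition~\ref{prop:equiv}(1), Proposition~\ref{prop:lower} and \eqref{eq:L}.
\end{IEEEproof}

To compare with \eqref{eq:old}, let $N=1$ and let $S$ be a basic cell. If $a_1,\ldots,a_k\in A$ are distinct and congruent modulo $\Lambda$, then the sets $S-a_i$ are disjoint subsets of $S-A$. Therefore
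\[
\Omega(A,\Lambda)\le\log\max m\le\log\frac{\mu(S-A)}{\mu(A)},
\]
and Theorem~\ref{thm:main} improves on \eqref{eq:old} by more than $1.6$ bits for every $A$ and $S$. The variant in \cite[Theorem 11(2)]{LL} can be smaller than our upper bound when $A$ is close to $S$, though by the converse never by more than $c_1$. In the other direction the gain is unbounded, since a good lattice removes the dependence on $n$ altogether.

\begin{cor}\label{cor:three}
Let $n\ge2$. There is a lattice $\Lambda$ with $V=\mu(A)$ and $\Delta^*(A,\Lambda)<3$ bits.
\end{cor}

\begin{IEEEproof}
By Siegel's mean value theorem \cite{siegel}, for $n\ge2$ there is a random lattice with a given $V$ such that $\E\sum_{v\in\Lambda\setminus\{0\}}f(v)=V^{-1}\int f$ for all continuous, compactly supported $f$. Take $V=\mu(A)$ and $f(v):=\mu(A\cap(A+v))$, so that $f(0)=V$ and $\int f=V^2$. Since $\int m^2d\nu=V^{-1}\sum_{v\in\Lambda}f(v)$, some lattice has $\int m^2d\nu\le2$. For this lattice,
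\[
\sum_j(j-1)w_j=\int\frac{m(m-1)}2\,d\nu\le\frac12 .
\]
Hence $s:=1-w_1\le1/2$. A law on the positive integers with mean at most $1/(2s)$ has entropy at most $H_b(2s)/(2s)$, the entropy of the geometric law. So $\Omega(A,\Lambda)\le H_b(s)+H_b(2s)/2$.

Use $(\{m\ge1\},0)$ as the first piece, and dissect $(m-1)_+$ into $\{m=0\}$ by Lemma~\ref{lem:dissect}(1). The total cost is at most
\[
\Omega(A,\Lambda)+\psi(s)\le F(s):=H_b(s)+H_b(2s)/2+\psi(s).
\]
The function $F$ is concave on $[0,1/2]$, with $F(3/7)<2.97$ and $0<F'(3/7)<0.13$. Thus $F<2.97+0.13/14<3$.
\end{IEEEproof}

\subsection{Unrestricted Lattice}

Following \cite{RSUQ}, a \emph{randomized quantizer} is a jointly measurable family of quantizers $Q_\omega$, where the random state $\omega$ is shared by the encoder and the decoder. No periodicity is assumed. Its normalized entropy is
\[
\limsup_{\tau\to\infty}\big(H(Q_\omega(X_\tau)\mid\omega)-\log\mu(\tau B_n)\big),
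\]
where $X_\tau\sim\Unif(\tau B_n)$ is independent of $\omega$. Its excess is this quantity plus $\log\mu(A)$. Let $\Delta_{\mathrm r}(A)$ be the infimum of the excess over the randomized quantizers with $x-Q_\omega(x)\sim\Unif(A)$ for every $x$. The next theorem shows that a single dither does as well as any amount of common randomness. Its proof is in Appendix~\ref{app:derand}.

\begin{thm}\label{thm:derand}
Let $A\subseteq\R^n$ be bounded and measurable with $\mu(A)>0$.
\begin{enumerate}
\item We have $\Delta^*(A)=\Delta_{\mathrm r}(A)$.
\item If the translates of $A$ by some lattice are disjoint and fill a fraction $p<1$ of space, then $\Delta^*(A)<\rho(p)$. In particular, there is always a shift-periodic quantizer with error distribution $\Unif(A)$ and $\bar H(Q)<-\log\mu(A)+\log e$.
\end{enumerate}
\end{thm}

The constant $\log e$ cannot be lowered, either here or in Theorem~\ref{thm:main}. This is proved in Appendix~\ref{app:sharp}.

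\begin{prop}\label{prop:sharp}
Let $n\ge1$ and $\varepsilon>0$.
\begin{enumerate}
\item There is a finite union of cubes $A\subseteq\R^n$ with $\Delta^*(A)\ge\log e-\varepsilon$.
\item For every positive integer $N$, there are a finite union of cubes $A\subseteq\R^n$ and a lattice $\Lambda$ with $V=N\mu(A)$ such that $\Delta^*(A,\Lambda)\ge\Omega(A,\Lambda)+\log e-\varepsilon$.
\end{enumerate}
\end{prop}

Consequently $\sup_A\Delta^*(A)=\log e$ in every dimension, and $c_N$ is asymptotically optimal as $N\to\infty$.

\subsection{Finitely Many Cells}

Call a bounded set $A\subseteq\R^n$ \emph{regular} if it has positive volume and its boundary has upper box dimension less than $n$. The latter means that, for some $\alpha>0$, the boundary meets $O(\delta^{\alpha-n})$ cubes of the grid of side $\delta$ as $\delta\to0$. Convex bodies and their finite unions are regular. For regular sets, a finite number of cells does not force any approximation of the error distribution.

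\begin{thm}\label{thm:finite}
Let $A$ be regular, let $\Lambda$ be admissible, and let $\varepsilon>0$. There is a shift-periodic quantizer $Q$ over $\Lambda$ with finitely many cells per period, error distribution exactly $\Unif(A)$, and $\Delta(Q)\le\Delta^*(A,\Lambda)+\varepsilon$.
\end{thm}

We next bound the number of cells. Consider the finite unions $C$ of cosets of a lattice such that $C+\mathrm{int}\,A=\R^n$. Let $\theta(A)$ be the infimum, over all lattices and all such $C$, of $\mu(A)$ times the number of points of $C$ per unit volume. For regular $A$ we have $1\le\theta(A)<\infty$. For a convex body, $\theta(A)$ is the usual translative covering density.

\begin{thm}\label{thm:density}
Let $A$ be regular, let $\theta:=\theta(A)$, and let $0<u<1/\theta$. There is a shift-periodic quantizer $Q$, over some lattice, with error distribution exactly $\Unif(A)$ that satisfies both
\[
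\mu(A)\bar D(Q)\le\theta+1+\ln\frac1u\qquad\text{and}\qquad\Delta(Q)\le\log e+u\log\theta .
\]
\end{thm}

The proofs of both theorems are in Appendix~\ref{app:finite}. For convex bodies, the bound on the cell density has a nearly matching converse.

\begin{cor}\label{cor:convex}
Let $A$ be a convex body and $\theta:=\theta(A)$. Then
\[
\theta\le\inf_Q\mu(A)\bar D(Q)\le\theta+\ln\theta+1,
\]
where $Q$ ranges over all shift-periodic quantizers with error distribution $\Unif(A)$.
\end{cor}

\begin{IEEEproof}
For the upper bound, let $u\uparrow1/\theta$ in Theorem~\ref{thm:density}. For the lower bound, we may assume that $0\in\mathrm{int}\,A$ and $\bar D(Q)<\infty$. With $C:=Q(\R^n)$, the set $C+A$ is closed and has a null complement, so it equals $\R^n$. For $0<\gamma<1$ we have $\gamma A\subseteq\mathrm{int}\,A$, and hence $\gamma C+\mathrm{int}\,A=\R^n$. This gives $\theta\le\gamma^{-n}\mu(A)\bar D(Q)$. Let $\gamma\uparrow1$.
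\end{IEEEproof}

Rogers \cite{rogers} showed that $\theta(A)\le n\ln n+n\ln\ln n+5n$ for convex bodies when $n\ge3$. Hence $(1+o(1))\,n\ln n$ cells per volume $\mu(A)$ suffice for every convex body.

\section{Error Uniform over the $n$-Ball}

For $A=B_n$, the bound in \cite[Corollary 13]{LL} is an excess of $1.617n+4$ bits. Our results give the following.

\begin{cor}\label{cor:ball}
Each of the following is achieved by a shift-periodic quantizer with finitely many cells per period and error distribution exactly $\Unif(B_n)$.
\begin{enumerate}
\item For $n\ge2$, an excess below $3$ bits, with $V=\mu(B_n)$.
\item For $n\ge2$, an excess below $\rho(p)$, where $p$ is the density of any lattice packing of balls.
\item As $n\to\infty$, an excess of at most $\log e+o(1)$, together with a cell density within a factor $1+o(1)$ of the infimum in Corollary~\ref{cor:convex}.
\end{enumerate}
\end{cor}

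\begin{IEEEproof}
The first two claims combine Theorem~\ref{thm:finite} with the strict inequalities in Corollary~\ref{cor:three} and Theorem~\ref{thm:derand}(2). For the third, $\theta:=\theta(B_n)\ge(e^{-3/2}-o(1))n$ by \cite{CFR}. Theorem~\ref{thm:density} with $u=\theta^{-2}$ gives $\Delta(Q)\le\log e+\theta^{-2}\log\theta$ and $\mu(B_n)\bar D(Q)\le\theta+1+2\ln\theta$. The infimum is at least $\theta$.
\end{IEEEproof}

\begin{example}
The hexagonal packing has $p=\pi/\sqrt{12}$, so Corollary~\ref{cor:ball}(2) gives $\bar H(Q)<-1.299$ bits for the unit disk. The face-centered cubic packing has $p=\pi/\sqrt{18}$, which gives $\bar H(Q)<-1.384$ bits for $B_3$. These values were previously reached by the randomized scheme of \cite{RSUQ}. The deterministic bounds in \cite{LL}, which are for $V=\mu(B_n)$, are $-1.01666$ and $-0.77892$ bits.
\end{example}

\section{Conclusion and Discussions}

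We determined the optimal entropy of shift-periodic quantizers with a uniform error to within $2.38$ bits for every admissible lattice. With an unrestricted lattice, they match randomized quantizers. For regular sets, finitely many cells per period suffice.

Several questions remain. For $N=1$, the best constant in Theorem~\ref{thm:main} lies between $\log e$ and $(\pi^2/6)\log e$, and we have not determined it. We have not computed $\Delta^*(B_2)$ or $\Delta^*(B_3)$, and the conjectures of \cite{LL} on the best lattices in these dimensions are not settled here. Finally, our results are existence theorems. They give no efficient encoder, and no useful bound on the periods in Theorems~\ref{thm:derand} and~\ref{thm:density}.

\appendices

\section{Proofs of Propositions \ref{prop:equiv} and \ref{prop:lower}}\label{app:basic}

\emph{Proposition~\ref{prop:equiv}(1).} Let $z_i:=[q_i]$, and let $E_i$ be the image of $Q^{-1}(q_i)$ in $\Gamma$. These sets partition $\Gamma$. No cell contains two distinct congruent points, so $\nu(E_i)=v_i/V$. The density of $[X-Q(X)]$ equals $\sum_i\one_{E_i-z_i}$, and it also equals $m$. The cost is $\bar H(Q)+\log V=\Delta(Q)+\log N$.

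\emph{Proposition~\ref{prop:equiv}(2).} After changes on null sets, the $E_i$ partition $\Gamma$. For almost every $y\in\Gamma$, the following two lists both have length $m(y)$:
\begin{itemize}
\item the indices $i$ with $y\in E_i-z_i$, in increasing order;
\item the points of $A$ in the class $y$, in lexicographic order, each repeated $N$ times.
\end{itemize}
Match the lists in order, and let $a_i(y)\in A$ be the point matched to $i$. For the exceptional $y$, let $a_i(y)$ be the representative of $y$ in a fixed bounded basic cell. Define
\[
Q(x):=x-a_i([x]-z_i)\qquad\text{for }[x]\in E_i .
\]
This map is measurable, its error is bounded and periodic, and $[Q(x)]=z_i$ for $[x]\in E_i$. So it is a shift-periodic quantizer with at most $k$ cells per period, and $H([Q(X)])\le H$. For Borel $W\subseteq\R^n$,
\[
\mathbb P(X-Q(X)\in W)=\sum_i\int_{E_i-z_i}\one_W(a_i(y))\,d\nu(y)=\frac{N\mu(A\cap W)}{V}=\frac{\mu(A\cap W)}{\mu(A)} .
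\]

\emph{Proposition~\ref{prop:lower}.} We use the identity
\begin{equation}\label{eq:int}
\ell(a)=(\log e)\int_0^1\frac{\min\{a,t\}-at}{t}\,dt,\qquad0\le a\le1,
\end{equation}
whose integrand is nonnegative. Let $a_i:=\nu(E_i)$ and $b_j:=\nu(m\ge j)$. Both sequences sum to $1$. Fix $t\in(0,1)$, and let $I:=\{i:a_i>t\}$ and $k:=|I|$. Since $\sum_{i\in I}\one_{E_i-z_i}\le\min\{m,k\}$, integration gives $\sum_{i\in I}a_i\le\sum_{j\le k}b_j$. Therefore
\[
\sum_i\min\{a_i,t\}=kt+1-\sum_{i\in I}a_i\ge kt+\sum_{j>k}b_j\ge\sum_j\min\{b_j,t\}.
\]
By \eqref{eq:int}, $\sum_i\ell(a_i)\ge\sum_j\ell(b_j)=L(m)$.

\section{Proof of Lemma \ref{lem:dissect}}\label{app:dissect}

Both parts use the same random procedure. Its state is a bounded function $g':\Gamma\to\Z_{\ge0}$ that remains to be placed, and a free set $S'$ with $\int g'd\nu\le\nu(S')$. While $\int g'd\nu>0$, draw a fresh $z\sim\nu$ and output the piece $(E,z)$, where
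\[
E:=(\{g'\ge1\}+z)\cap S' .
\]
Then replace $g'$ by $g'-\one_{E-z}$ and $S'$ by $S'\setminus E$.

Write $a_j:=\nu(g'\ge j)$ and $\sigma:=\nu(S')$, and mark values after the step with a superscript $+$. The difference $\sigma_0:=\sigma-\int g'd\nu\ge0$ never changes. Each point of $\{g'\ge1\}$ belongs to $E-z$ with probability $\sigma$. Given the current state, we therefore have
\begin{equation}\label{eq:drift}
\E\,\nu(E)=\sigma a_1,\qquad\E\,\sigma^+=\sigma-\sigma a_1,\qquad\E\,a_j^+=a_j+\sigma(a_{j+1}-a_j).
\end{equation}
The pieces are disjoint, so the sum of $\sigma a_1$ over all steps has expectation at most $1$. Also $\sigma a_1\ge(\int g'd\nu)^2/\max g'$. Hence $\int g'd\nu\to0$ almost surely, and the pieces dissect the initial function into a subset of the initial free set.

Suppose that a nonnegative function $\Psi$ of the state satisfies
\begin{equation}\label{eq:pot}
\E[\ell(\nu(E))+\Psi^+]\le\Psi .
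\end{equation}
Summing over the steps shows that the expected cost is at most the initial value of $\Psi$. Some outcome is then a dissection whose cost is at most that value.

\emph{First part.} Start from an indicator $g'=\one_F$, and take $\Psi:=\ell(a_1)+\psi(\sigma)-\psi(\sigma_0)$. Concavity and \eqref{eq:drift} give
\begin{align*}
\E[\ell(\nu(E))+\ell(a_1^+)]&\le\ell(\sigma a_1)+\ell((1-\sigma)a_1)=\ell(a_1)+a_1H_b(\sigma),\\
\E\,\psi(\sigma^+)&\le\psi(\sigma)-\sigma a_1\psi'(\sigma)=\psi(\sigma)-a_1H_b(\sigma).
\end{align*}
So \eqref{eq:pot} holds. Thus $\one_F$ can be placed in any free set of measure $\sigma\ge\nu(F)$ at cost at most $\ell(\nu(F))+\psi(\sigma)-\psi(\sigma-\nu(F))$.

Place the finitely many layers $F=\{g\ge j\}$ in turn, each in the part of $S$ that is still free. The terms in $\psi$ telescope, and the total cost is at most $L(g)+\psi(s)$. The pieces have total measure $s$, so they fill $S$ up to a null set. If $g\le K$, then $L(g)\le K\ell(s/K)=s\log K+\ell(s)$, which gives \eqref{eq:small}.

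\emph{Second part.} Start from $g'=N\one_F$. Let $\chi(\sigma):=\ell(\sigma)+\sigma\log e$. This function is concave and increasing on $[0,1]$, with derivative $-\log\sigma$. Define
\[
u(\tau):=\sum_{j=1}^Na_j\frac{e^{-\tau}\tau^{j-1}}{(j-1)!}\in[0,1],\qquad W:=\int_0^\infty\ell(u(\tau))\,d\tau,\qquad\Psi:=W+\chi(\sigma)-\chi(\sigma_0).
\]
We have $u(0)=a_1$, $u(\infty)=0$, and $u>0$ while the procedure runs. Moreover,
\[
u'(\tau)=\sum_{j=1}^N(a_{j+1}-a_j)\frac{e^{-\tau}\tau^{j-1}}{(j-1)!},
\]
so \eqref{eq:drift} gives $\E\,u^+=u+\sigma u'$. By concavity,
\begin{align*}
\E\,W^+&\le W+\sigma\int_0^\infty\ell'(u)u'\,d\tau=W-\sigma\ell(a_1),\\
\E\,\chi(\sigma^+)&\le\chi(\sigma)-\sigma a_1\chi'(\sigma)=\chi(\sigma)-a_1\ell(\sigma),\\
\E\,\ell(\nu(E))&\le\ell(\sigma a_1)=\sigma\ell(a_1)+a_1\ell(\sigma).
\end{align*}
Adding these gives \eqref{eq:pot}.

Initially $u=\nu(F)R$, where $R(\tau)=\mathbb P(Y>\tau)$ and $Y$ is a sum of $N$ independent standard exponential variables. So $W=N\ell(\nu(F))+\nu(F)\int_0^\infty\ell(R)\,d\tau$. The last integral is the cumulative residual entropy of $Y$ \cite{rao}, which is bounded by a known covariance argument. The variable $Z:=-\ln R(Y)$ is standard exponential, and integration by parts gives
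\[
-\int_0^\infty R\ln R\,d\tau=\E[Y(Z-1)]=\mathrm{Cov}(Y,Z)\le\sqrt{\mathrm{Var}\,Y}=\sqrt N .
\]

Finally, write $g=\sum_jN\one_{F_j}$ with $F_j:=\{g\ge jN\}$, and place these summands in turn. Since $\sum_jN\ell(\nu(F_j))=L(g)$ and $\sum_jN\nu(F_j)=s$, the total cost is at most $L(g)+sN^{-1/2}\log e+\chi(s)$, as claimed.

\section{Proof of Theorem \ref{thm:derand}}\label{app:derand}

The idea is to use independent samples of a randomized quantizer on adjacent cubes. The resulting error is nearly uniform, and Lemma~\ref{lem:dissect} repairs the difference at a vanishing cost.

Scale so that $\mu(A)=1$, in which case the excess equals the normalized entropy. Choose $R$ with $A\subseteq[-R,R]^n$. For a quantizer $Q$ and a bounded set $W$ of positive volume, let
\[
\Phi(Q,W):=\sum_q\ell\big(\mu(Q^{-1}(q)\cap W)\big).
\]
Then $H(Q(X))-\log\mu(W)=\Phi(Q,W)/\mu(W)$ for $X\sim\Unif(W)$.

Consider a randomized quantizer with error $\Unif(A)$. By Fubini's theorem, for almost every $\omega$ each cell $Q_\omega^{-1}(q)$ lies in $q+A$ up to a null set. The cells then have volume at most $1$, and all terms of $\Phi$ are nonnegative. We shall use
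\begin{equation}\label{eq:trim}
\ell(v')\le\ell(v)+(v-v')\log e,\qquad0\le v'\le v\le1,
\end{equation}
which holds because $\ell'\ge-\log e$ on $(0,1]$.

\emph{Step 1: periodic states.} Suppose that all $Q_\omega$ are shift-periodic over one lattice. In each coset of the lattice, at most $(1+o(1))\mu(\tau B_n)/V$ points $q$ are such that $q+A$ meets $\tau B_n$. For only $o(\mu(\tau B_n))$ of them does $q+A$ also meet the complement of $\tau B_n$. Both estimates are uniform over the cosets. Applying \eqref{eq:trim} to the cells of the latter points gives
\[
\Phi(Q_\omega,\tau B_n)/\mu(\tau B_n)\le(1+o(1))\bar H(Q_\omega)+o(1),
\]
uniformly over almost all $\omega$. So the randomized quantizer has normalized entropy at most $\E\bar H(Q_\omega)$.

Now let $Q$ be shift-periodic with error distribution $\Unif(A)$, and let $Q_\omega(x):=Q(x+\omega)-\omega$ with $\omega$ uniform over a basic cell. The error is $\Unif(A)$ for every $x$, and $\bar H(Q_\omega)=\bar H(Q)$. Hence $\Delta_{\mathrm r}(A)\le\Delta^*(A)$.

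\emph{Step 2: restriction to a cube.} For the reverse inequality, take any randomized quantizer with error $\Unif(A)$ and finite normalized entropy $h$. Fix an integer $b>2R$ and let $W:=[0,b)^n$. Suppose that $C$ has volume $v$ and lies in a cube of side $2R$, up to a null set. The function $t\mapsto\mu(C\cap(W+t))$ has integral $vb^n$ and vanishes outside a cube of side $b+2R$. By Jensen's inequality,
\[
\int\ell\big(\mu(C\cap(W+t))\big)\,dt\le(b+2R)^n\,\ell\Big(\frac{vb^n}{(b+2R)^n}\Big)=b^n\big(\ell(v)+vn\log(1+2R/b)\big).
\]
Let $U$ be uniform over $(\tau-b\sqrt n)B_n$ and independent of $\omega$, so that $W+U\subseteq\tau B_n$. Put $Q'(x):=Q_\omega(x+U)-U$. Sum the last inequality over the sets $C=Q_\omega^{-1}(q)\cap\tau B_n$ and average over $\omega$. As $\tau\to\infty$, this gives
\begin{equation}\label{eq:window}
b^{-n}\,\E\,\Phi(Q',W)\le h+n\log(1+2R/b)+o(1).
\end{equation}
The error of $Q'$ is still $\Unif(A)$ for every input.

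\emph{Step 3: independent copies.} Fix $b$ and $\tau$. Let $\Lambda:=Kb\Z\times(b\Z)^{n-1}$, so that $N=V=Kb^n$. Its basic cell $[0,Kb)\times[0,b)^{n-1}$ consists of $K$ translates of $W$. On each of them, use an independent copy of $Q'$, translated accordingly. List the cells of all $K$ cubes as $C_1,C_2,\ldots$, with output points $q_1,q_2,\ldots$, and put $c:=\sum_i\one_{C_i-q_i}$.

The function $c/N$ is the average of $K$ independent, identically distributed error densities. They vanish almost everywhere outside $A$, and their mean is $\one_A$. By the law of large numbers at almost every point of $A$, and bounded convergence,
\[
s:=\int_A(1-c/N)_+\,d\mu=\int_A(c/N-1)_+\,d\mu
\]
satisfies $\E s\to0$ as $K\to\infty$.

Remove from $C_i$ every point $y+q_i$ such that $y$ lies in at least $N$ of the sets $C_j-q_j$ with $j<i$. The remaining sets $C_i'$ satisfy $\sum_i\one_{C_i'-q_i}=\min\{c,N\}$, and the removed volume is $sN$. Use the images of $(C_i',q_i)$ in $\Gamma$ as pieces. Since $b>2R$, the set $A$ embeds in $\Gamma$, and so $m\le N$. By \eqref{eq:small}, the unused part of $m$ can be dissected into the unused part of $\Gamma$ at cost at most $s\log N+\ell(s)+\psi(s)$. By \eqref{eq:trim}, the retained pieces cost
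\[
\frac1N\sum_i\ell(\mu(C_i'))+(1-s)\log N\le\frac1N\sum_i\ell(\mu(C_i))+s\log e+(1-s)\log N .
\]
Apply Proposition~\ref{prop:equiv}(2) and take expectations, to get
\[
\Delta^*(A)\le b^{-n}\,\E\,\Phi(Q',W)+\E[s\log e+\ell(s)+\psi(s)].
\]
The last term vanishes as $K\to\infty$. Letting $\tau\to\infty$ and then $b\to\infty$ in \eqref{eq:window} gives $\Delta^*(A)\le h$. This proves the first part.

\emph{Step 4: the second part.} Let $\Lambda$ now be the packing lattice, so that $V=1/p$. We use the RSUQ of \cite{RSUQ}. Its state is a sequence $z_1,z_2,\ldots$ of independent uniform points of $\Gamma$. Given $x$, it takes the first $i$ with $[x]-z_i\in[A]$, and outputs the point $q$ of the class $z_i$ for which $x-q\in A$. If there is no such $i$, which has probability zero, it uses a fixed lattice quantizer for $\Lambda$. The error is $\Unif(A)$ for every $x$, and each $Q_\omega$ is shift-periodic over $\Lambda$.

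Let $a_i$ be the measure of the part of $\Gamma$ that uses index $i$. Then $\E a_i=p(1-p)^{i-1}$. The variable
\[
a_2=p-\nu\big(([A]+z_1)\cap([A]+z_2)\big)
\]
is a continuous function of $(z_1,z_2)$. It vanishes when $z_1=z_2$ and has positive mean, so it is not almost surely constant. By Step 1 and the strict concavity of $\ell$,
\[
\Delta_{\mathrm r}(A)\le\sum_i\E\,\ell(a_i)+\log p<\sum_i\ell\big(p(1-p)^{i-1}\big)+\log p=\rho(p).
\]
The first part now gives $\Delta^*(A)<\rho(p)$. Since $A$ is bounded, every sufficiently dilated lattice gives a packing with $p<1$.

\section{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}

We construct a set whose translates cover space at most about as efficiently as independent random sets do.

\emph{Step 1: the set.} Fix $0<\eta<p<1$ and a positive integer $K$. For large $b$, there is $F\subseteq\{0,\ldots,b-1\}$ with $|F|\ge(p-\eta)b$ and the following property. For all $k\le K$, all distinct integers $t_1,\ldots,t_k$, and every finite interval of integers $I\subseteq\bigcap_i[t_i,t_i+b)$,
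\begin{equation}\label{eq:pseudo}
|\{j\in I:\ j-t_i\notin F\text{ for all }i\}|\ge(1-p)^k|I|-\eta b .
\end{equation}
Indeed, put each element in $F$ independently with probability $p$. The left-hand side has mean $(1-p)^k|I|$, and it changes by at most $K$ when one element is added or removed. By the bounded differences inequality \cite{mcd}, \eqref{eq:pseudo} fails with probability at most $\exp(-2\eta^2b/K^2)$. Up to translation there are at most $Kb^{K+1}$ nontrivial conditions. A union bound and the law of large numbers for $|F|$ give the required set.

Let $A:=(F+[0,1))\times[0,1)^{n-1}$ and $W:=[0,b)\times[0,1)^{n-1}$.

\emph{Step 2: translates of $A$.} Let $C$ be a finite union of cosets of a lattice, with $\lambda/\mu(A)$ points per unit volume. Let $X$ be uniform over a basic cell of that lattice. The count $\kappa(x):=|\{c\in C:x\in W+c\}|$ satisfies $\E\kappa(X)=\lambda b/|F|\le\lambda/(p-\eta)$.

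Put $X_j:=X+(j,0,\ldots,0)$ for $j\in\Z$. For each $c\in C$, the set of $j$ with $X_j\in W+c$ is either empty or of the form $\{t,\ldots,t+b-1\}$. In the second case, $X_j\in A+c$ exactly when $j-t\in F$. If such an interval meets $\{0,\ldots,b-1\}$, it does so in an initial or a final segment. So at most $\kappa(X_0)+\kappa(X_{b-1})$ of them meet it. By Markov's inequality, this number exceeds $K$ with probability at most $2\lambda/((p-\eta)K)$.

Otherwise $\{0,\ldots,b-1\}$ splits into at most $K+1$ intervals, on each of which the set $\{c:X_j\in W+c\}$ is constant. Apply \eqref{eq:pseudo} to each interval, discarding repeated values of $t$. It follows that at least $\sum_{j=0}^{b-1}(1-p)^{\kappa(X_j)}-(K+1)\eta b$ of the points $X_0,\ldots,X_{b-1}$ lie outside $C+A$. Each $X_j$ is uniform modulo the lattice, so Jensen's inequality gives
\[
\mathbb P(X\notin C+A)\ge(1-p)^{\lambda/(p-\eta)}-\frac{2\lambda}{(p-\eta)K}-(K+1)\eta .
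\]
Given $\gamma\in(0,1)$, choose $p$ small, then $K$ large, and then $\eta$ small, so that
\begin{equation}\label{eq:uncovered}
\mathbb P(X\notin C+A)\ge e^{-\lambda}-\gamma
\end{equation}
whenever $\lambda\le\ln(1/\gamma)$. For larger $\lambda$, \eqref{eq:uncovered} is trivial.

\emph{Step 3: the entropy.} Let $Q$ be shift-periodic with error distribution $\Unif(A)$, and let $r_i:=v_i/\mu(A)\le1$. Then $\sum_ir_i=N$ and $\Delta(Q)=N^{-1}\sum_i\ell(r_i)$. For $t\in(0,1)$, let $C$ be the union of the classes $q_i+\Lambda$ with $r_i>t$, and let $\lambda N$ be the number of these classes. Their cells lie in $C+A$ up to a null set. By \eqref{eq:uncovered},
\[
\frac1N\sum_i\min\{r_i,t\}\ge\lambda t+e^{-\lambda}-\gamma\ge t-t\ln t-\gamma .
\]
Now \eqref{eq:int} gives
\[
\Delta(Q)\ge(\log e)\int_\gamma^1\Big(-\ln t-\frac\gamma t\Big)dt=\big(1-\gamma-2\gamma\ln(1/\gamma)\big)\log e .
\]
Taking $\gamma$ small proves the first part.

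For the second part, take a multiple $\Lambda$ of $\Z^n$ with $V=kN\mu(A)$, where the integer $k$ is so large that the translates of $A$ by $\Lambda$ are disjoint. Let $A'$ be a union of $k$ of these translates. Then $V=N\mu(A')$ and $\Omega(A',\Lambda)=\log k$. The sets $A$ and $A'$ have the same function $m$. By Proposition~\ref{prop:equiv},
\[
\Delta^*(A',\Lambda)=\Delta^*(A,\Lambda)+\log k\ge\Omega(A',\Lambda)+\log e-\varepsilon .
\]

\section{Proofs of Theorems \ref{thm:finite} and \ref{thm:density}}\label{app:finite}

Both proofs use translations from a fine grid. The obstacle is that different cosets of the grid contain slightly different numbers of points of $A$. We correct this imbalance with the following result.

\begin{thm}[{M\'ath\'e, Noel and Pikhurko \cite[Theorem 1.3(a)]{MNP}}]\label{thm:MNP}
Let $n\ge1$, and let $A,B\subseteq\R^n$ be regular sets of equal volume. There are a finite partition $A=A_1\cup\cdots\cup A_J$ and vectors $t_1,\ldots,t_J$ such that the sets $A_j+t_j$ partition $B$, and the boundary of each $A_j$ has upper box dimension less than $n$.
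\end{thm}

\subsection{Balancing the Cosets of a Grid}

Let $A$ be regular, with rational volume $p$. Let $\delta\to0$ through values for which $1/\delta$ and $p/\delta$ are integers. Put
\[
P:=\delta^{-n},\qquad\Gamma:=\R^n/\Z^n,\qquad\Gamma_\delta:=\delta\Z^n/\Z^n,\qquad M(y):=|A\cap(y+\delta\Z^n)| .
\]
A \emph{grid cube} is a translate of $[0,\delta)^n$ by a vector of $\delta\Z^n$. Implied constants may depend on $A$.

\begin{lem}\label{lem:balance}
There are $\alpha>0$ and a finite set $T\subseteq\R^n$, both depending only on $A$, with the following properties. We have $M=pP+O(P\delta^\alpha)$ uniformly. For each $\delta$, there are measurable maps $\varphi_1,\ldots,\varphi_{pP}:\R^n\to\R^n$ and an integer $r=O(P\delta^\alpha)$ with $0\le r\le pP$, such that:
\begin{enumerate}
\item each $\varphi_k(x)-x$ is $\delta\Z^n$-periodic and takes values in $T$;
\item $\varphi_k$ is the identity for $k>r$;
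\item $\sum_k|\varphi_k^{-1}(y)|=M(y)$ for every $y\in\R^n$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
Apply Theorem~\ref{thm:MNP} with $B:=[0,p)\times[0,1)^{n-1}$, and let $T:=\{0,-t_1,\ldots,-t_J\}$. Put $M_j(y):=|A_j\cap(y+\delta\Z^n)|$. Every coset of $\delta\Z^n$ has exactly $pP$ points in $B$, so
\[
\sum_jM_j(y)=M(y),\qquad\sum_jM_j(x-t_j)=pP .
\]
A grid cube that misses $\partial A_j$ lies inside $A_j$ or outside it, so its contribution to $M_j(y)$ does not depend on $y$. Let $a_j:=\min M_j$ and $f_j:=M_j-a_j$. For some $\alpha>0$, the nonnegative integer functions $f_j$ are then all $O(P\delta^\alpha)$. Moreover,
\[
\sum_jf_j(x-t_j)=pP-\sum_ja_j=:r
\]
does not depend on $x$. Thus $r=O(P\delta^\alpha)$, and $M=pP-r+\sum_jf_j=pP+O(P\delta^\alpha)$.

For each $x$, list the points $x-t_1,\ldots,x-t_J$ in this order, repeating the $j$-th one $f_j(x-t_j)$ times. The list has length $r$. For $k\le r$, let $\varphi_k(x)$ be its $k$-th entry. Let the other $\sum_ja_j$ maps be the identity. The number of pairs $(k,x)$ with $\varphi_k(x)=y$ is $\sum_jf_j(y)+\sum_ja_j=M(y)$.
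\end{IEEEproof}

Each $\varphi_k$ commutes with translations by $\delta\Z^n$. It therefore acts on $\Gamma$, with the same numbers of preimages. Since it is piecewise a translation, it maps $\nu$ to the measure with density $|\varphi_k^{-1}(y)|$.

\subsection{Proof of Theorem \ref{thm:finite}}

After a linear change of coordinates, $\Lambda=\Z^n$ and $p=1/N$. By Proposition~\ref{prop:equiv}, it suffices to turn a dissection $(E_i,z_i)$ of $m$ into $\Gamma$, of finite cost $H$, into a finite dissection of cost at most $H+\varepsilon/2$. Let $K:=\max m$. We identify unions of grid cubes in $\Gamma$ with subsets of the finite group $\Gamma_\delta$, and likewise for functions that are constant on grid cubes.

\emph{Step 1: the bulk.} Let $A_\delta$ be the union of the grid cubes contained in $A$. The function $[x]\mapsto N|A_\delta\cap(x+\Z^n)|$ is constant on grid cubes and is at most $m$. After decreasing $\alpha$ if necessary, its integral is $1-O(\delta^\alpha)$. Lowering it by one on a cube at a time, as needed, gives a function $m_\delta$ with values in $\Z_{\ge0}$, constant on grid cubes, such that
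\[
m_\delta\le m,\qquad\int m_\delta\,d\nu=1-s_\delta,\qquad Nr/P\le s_\delta=O(\delta^\alpha).
\]

Fix $k$ and let $\sigma:=\sum_{i>k}\nu(E_i)$. For $i\le k$, choose unions of grid cubes $E_i'$ and points $z_i'\in\Gamma_\delta$ with $\nu(E_i'\triangle E_i)\to0$ and $z_i'\to z_i$ as $\delta\to0$. Translation is continuous in $L^1$, so the integrals of
\[
\Big(\sum_{i\le k}\one_{E_i'}-1\Big)_+\qquad\text{and}\qquad\Big(\sum_{i\le k}\one_{E_i'-z_i'}-m_\delta\Big)_+
\]
tend to zero. After deleting cubes of total measure $o(1)$ from the $E_i'$, we may assume that they are disjoint and that $g:=m_\delta-\sum_{i\le k}\one_{E_i'-z_i'}\ge0$. Then $\int g\,d\nu\to\sigma$.

Apply Lemma~\ref{lem:dissect}(1) on $\Gamma_\delta$ to dissect $g$ into a union of unused cubes of the right measure. Together with the $(E_i',z_i')$, this gives a finite dissection of $m_\delta$ into $\Gamma\setminus S$, where $S$ is a union of $s_\delta P$ grid cubes. Its cost is at most
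\begin{equation}\label{eq:bulk}
H+\sigma\log K+\ell(\sigma)+\psi(\sigma)+o(1).
\end{equation}

\emph{Step 2: the remainder.} We must still dissect $m-m_\delta$ into $S$. Assign the $P/N$ maps of Lemma~\ref{lem:balance} to the $P$ grid cubes of $\Gamma$, using each map $N$ times. Since $S$ has at least $Nr$ cubes, we can arrange that every cube outside $S$ receives the identity. Let $\varphi:\Gamma\to\Gamma$ apply, on each cube, the map assigned to it.

Consider a coset $Y=[y]+\Gamma_\delta$. A grid cube is a basic cell of $\delta\Z^n$, so $\varphi_j$ sends exactly $|\varphi_j^{-1}(y)|$ of its points into $Y$. Hence
\[
|\varphi^{-1}(Y)|=NM(y)=\sum_{y'\in Y}m(y').
\]
Each cube outside $S$ contributes one point, and the number of these cubes is $(1-s_\delta)P=\sum_{y'\in Y}m_\delta(y')$. Therefore
\[
|S\cap\varphi^{-1}(Y)|=\sum_{y'\in Y}(m-m_\delta)(y').
\]
For every $Y$, match the points of $S\cap\varphi^{-1}(Y)$ with the points $y'\in Y$, each repeated $(m-m_\delta)(y')$ times, using the lexicographic order of $[0,1)^n$. This defines a measurable map $\zeta:S\to\Gamma$ with $|\zeta^{-1}(y')|=(m-m_\delta)(y')$ for all $y'$.

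Since $\zeta(x)-\varphi(x)\in\Gamma_\delta$, the difference $x-\zeta(x)$ takes at most $|T|P$ values. Grouping the points of $S$ by this value gives a finite dissection of $m-m_\delta$ into $S$. By concavity, its cost is at most
\[
\ell(s_\delta)+s_\delta\log(|T|P)=O(\delta^\alpha\log(1/\delta)).
\]
Add this to \eqref{eq:bulk}. Taking $k$ large and then $\delta$ small makes the total at most $H+\varepsilon/2$.

\subsection{Proof of Theorem \ref{thm:density}}

We run a bounded number of rounds of rejection sampling, and use a good covering if all of them fail. The acceptance probabilities are chosen to cancel the nonuniform error of the covering.

\emph{Step 1: parameters.} Both claimed inequalities are invariant under scaling. Shrink $A$ so that $A\subseteq(-1/2,1/2)^n$ and its volume $p$ is rational, and regard $A$ also as a subset of $\Gamma$. We first let $p\to0$.

From a nearly optimal periodic covering, keep the translates that meet $[0,1]^n$. This gives points $c_1,\ldots,c_k\in\Gamma$ such that the sets $c_h+\mathrm{int}\,A$ cover $\Gamma$, with $\limsup kp\le\theta$. Choose a rational $\beta\in(0,p(1-u))$ with $\beta/p\to1-u$. Let $t$ be the least integer with $u':=(1-\beta)^t\le u$. Then $u'\to u$ and
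\[
pt\to\frac{\ln(1/u)}{1-u}<1+\ln\frac1u .
\]
Also $(1-u)\log(e/(1-u))<\log e$ and $u\theta<1$. We can therefore fix $p$ so small that $u'kp<1$ and
\begin{equation}\label{eq:slack}
p(t+k)<\theta+1+\ln\frac1u,\qquad(1-u')\log\frac{ep}{\beta}+u'\log(kp)<\log e+u\log\theta .
\end{equation}

\emph{Step 2: a uniform error within each coset.} Let $\delta$ be small. Since $\Gamma$ is compact and the covering sets are open, we can move each $c_h$ to a nearest point of $\Gamma_\delta$ and still have a covering. For $w\in\Gamma$, let $\xi(w):=w-c_h$, where $h$ is the least index with $w-c_h\in A$. For $y\in A$, define
\[
g(y):=\frac{|\xi^{-1}(y)|}{P}\le\frac kP,\qquad a(y):=\frac{P\beta}{1-u'}\Big(\frac1{M(y)}-u'g(y)\Big).
\]
Recall that $M/P\to p$ uniformly as $\delta\to0$. For small $\delta$, the inequality $u'kp<1$ gives $a\ge0$, and $\beta<p(1-u')$ gives $a\le1$. The map $\xi$ sends each coset $Y$ of $\Gamma_\delta$ into $A\cap Y$, and $|A\cap Y|$ is the value of $M$ on $Y$. Hence
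\[
\sum_{y\in A\cap Y}g(y)=1,\qquad\sum_{y\in A\cap Y}a(y)=P\beta .
\]
The function $a$ takes finitely many values, all rational. Let $d$ be a common denominator.

Let $\omega=(z_0,\ldots,z_t,U_1,\ldots,U_t)$ be uniform over the finite set $\Gamma_\delta^{t+1}\times\{1,\ldots,d\}^t$. Given $w\in\Gamma$, say that round $i\in\{1,\ldots,t\}$ succeeds if $w-z_i\in A$ and $U_i\le d\,a(w-z_i)$. Define a point $\xi_\omega(w)\in A$ and a label $I$ as follows.
\begin{itemize}
\item If $i$ is the first round that succeeds, put $\xi_\omega(w):=w-z_i$ and $I:=i$.
\item If no round succeeds, put $\xi_\omega(w):=\xi(w-z_0)=w-z_0-c_h$ and $I:=t+h$.
\end{itemize}
For every $w$, the rounds succeed independently with probability $\beta$ each. For $y\in A\cap(w+\Gamma_\delta)$, it follows that
\begin{equation}\label{eq:fiber}
\mathbb P(\xi_\omega(w)=y)=\frac{1-u'}{\beta}\cdot\frac{a(y)}P+u'g(y)=\frac1{M(y)} .
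\end{equation}

Write $s_i:=(1-\beta)^i$. For any random $w$ independent of $\omega$, we have $\mathbb P(I=i)=\beta s_{i-1}=s_{i-1}-s_i$ for $i\le t$, and the other $k$ labels have total probability $u'$. Moreover,
\[
\sum_{i\le t}(s_{i-1}-s_i)\log\frac1{s_{i-1}}\le\int_{u'}^1\log\frac1s\,ds=(1-u')\log e+u'\log u' .
\]
The last $k$ labels contribute at most $u'\log(k/u')$ to the entropy. Therefore
\begin{equation}\label{eq:label}
H(I)+\log p\le(1-u')\log\frac{ep}\beta+u'\log(kp).
\end{equation}

\emph{Step 3: a uniform error over $A$.} Call a pair $(j,\omega)$ with $1\le j\le pP$ a \emph{state}. With the maps of Lemma~\ref{lem:balance}, define
\[
Q_{j,\omega}(x):=x-\xi_\omega([\varphi_j(x)]),
\]
where the subtracted point is read as an element of $A\subseteq\R^n$. Its error is $\Z^n$-periodic.

Let $X\sim\Unif([0,1)^n)$, and choose the state uniformly and independently of $X$. By Lemma~\ref{lem:balance}(3), $[\varphi_j(X)]$ has density $M/(pP)$, which is constant on each coset of $\Gamma_\delta$. By \eqref{eq:fiber}, the density of the error at $y\in A$ is
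\[
\sum_{w\in y+\Gamma_\delta}\frac{M(y)}{pP}\cdot\frac1{M(y)}=\frac1p .
\]
Thus the error, averaged over the states, is exactly $\Unif(A)$.

Given the state, the class $[Q_{j,\omega}(x)]$ is determined by the label $I$ and the displacement $\varphi_j(x)-x\in T$. The displacement is identically zero except for a fraction at most $\gamma:=r/(pP)=O(\delta^\alpha)$ of the states. On average over the states, $Q_{j,\omega}$ therefore has at most $(t+k)(1+\gamma|T|)$ cells per period, and
\[
H([Q_{j,\omega}(X)]\mid j,\omega)\le H(I)+\gamma\log|T| .
\]

\emph{Step 4: one deterministic quantizer.} Let $K$ be the number of states, and let $b$ be a positive integer. Split $[0,Kb)\times[0,b)^{n-1}$ into $K$ cubes of side $b$, one for each state. On each cube, use the quantizer of its state. Extend this to a shift-periodic quantizer $Q$ over $Kb\Z\times(b\Z)^{n-1}$.

Each cube is a union of basic cells of $\Z^n$. By Step 3, the error distribution of $Q$ is exactly $\Unif(A)$. The outputs used on one cube lie in an open cube of side $b+1$, which contains at most $(b+1)^n$ points of each class modulo $\Z^n$. Hence
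\[
p\,\bar D(Q)\le p(t+k)(1+\gamma|T|)(1+1/b)^n .
\]
For an input uniform over the box, the output is specified by the cube, its class modulo $\Z^n$, and one of at most $(b+1)^n$ points. Since the box has volume $Kb^n$,
\[
\Delta(Q)\le H(I)+\log p+\gamma\log|T|+n\log(1+1/b).
\]
The set $T$ does not depend on $\delta$, and the inequalities \eqref{eq:slack} are strict. Together with \eqref{eq:label}, they give both claims once $\delta$ is small and $b$ is large.

\end{document}
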